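# ON PARAMETRIC SEARCH IN THE CATERER PROBLEM AND OTHER PROGRAMS WITH SMALL INTEGER SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dynamic program of $T$ sums and maxima whose inputs are affine functions of a fixed number of parameters. Suppose that the coefficients of the parameters remain integers of size $T^{O(1)}$; the constant terms may be any real numbers. We show that its value can be minimized exactly over a box, deterministically, in $T\,2^{O(\sqrt{\log T\log\log T})}$ operations. No parallel algorithm is needed. This solves the linear program of Gaddum, Hoffman and Sokolowsky in almost linear, strongly polynomial time for every matrix with consecutive ones in its rows. For one parameter with polynomially bounded integer coefficients, the method extends to Dijkstra's algorithm and to successive shortest paths with nonnegative costs.

## Introduction

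This paper takes up the method by which Gaddum, Hoffman and Sokolowsky [1] solved the caterer problem of Jacobs [2]. Their method has two parts. When the stock $X$ is fixed, one pass of a recurrence gives the best plan. The best $X$ is then found by following the plan, as a polygonal function of $X$, from vertex to vertex. The first part works for any system of intervals. The second requires that no interval lie strictly inside another, and it is proved only to terminate.

The same situation arises whenever a side constraint is priced into a dynamic program, or a ratio is minimized: one value of the parameter is cheap, and the right value is wanted. Bisection on $X$ needs a number of passes that grows with the precision of the data. We show that if the coefficients of the parameter are small integers, the right value costs little more than one pass, whatever the other data may be.

Our form of the problem is as follows. The data are:

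- integers $0\le a_i<b_i\le n$ and real numbers $t_i$, for $i=1,\dots,m$;
- vectors $B_i\in\mathbb Z^d$ with entries at most $N$ in absolute value;
- real numbers $r_j\ge0$ and $c_1\ge\dots\ge c_n\ge0$, and a vector $\lambda\in\mathbb R^d$.

We seek $X$ in a given box of $\mathbb R^d$, and $z\in\mathbb R^n$, satisfying

$$0\le z_j\le r_j\qquad(j=1,\dots,n),\tag{1}$$

$$z_{a_i+1}+\dots+z_{b_i}\ge t_i-B_i\cdot X\qquad(i=1,\dots,m),\tag{2}$$

and minimizing

$$\lambda\cdot X+\sum_j c_jz_j.\tag{3}$$

The problem of [1] is the case $d=1$, $B_i=1$, $c_j=1$, $\lambda\ge0$, with non-nested intervals. There the box is no restriction, since an optimal $X$ lies between $\max_i t_i-\sum_j r_j$ and $\max_i t_i$.

We shall solve a much larger class of problems. A *dynamic program* in $x\in\mathbb R^d$ is a list of lines $g_1,\dots,g_T$. Each line is the sum or the maximum of two operands. An operand is an earlier line, or a given affine function with integer gradient and real constant term. Every $g_p$ is convex.

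A *selection* chooses one operand in each maximum, and so replaces each $g_p$ by an affine function $\ell_p\le g_p$. The program has *height* $N$ if the gradients of the given functions, and of all $\ell_p$ under all selections, have entries at most $N$ in absolute value. We assume that $N$ is supplied.

We count arithmetic operations and comparisons. Real data are never rounded, and all algorithms are deterministic. With logarithms to base 2 and $T,N\ge2$, put

$$L=\lceil\log TN\rceil,\qquad \omega(T,N)=L\cdot2^{\sqrt{\log T\log L}}.\tag{4}$$

If $N=T^{O(1)}$, then $\omega=2^{O(\sqrt{\log T\log\log T})}$. More generally, $\omega=T^{o(1)}$ whenever $\log N=T^{o(1)}$. Implied constants may depend on $d$.

**Theorem 1.** *Fix $d$. Given a dynamic program with $T$ lines and height $N$, real weights $\mu_p\ge0$ and $c\in\mathbb R^d$, a minimizer of*
$$f(x)=c\cdot x+\sum_p\mu_pg_p(x)$$
*over a given box can be found in $T\,\omega(T,N)^{O(1)}$ operations.*

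**Theorem 2.** *For fixed $d$, problem (1)–(3) can be solved, or found inconsistent, in $(m+n)\,\omega(m+n,N)^{O(1)}$ operations.*

For one parameter the method also applies to algorithms whose order of work depends on the parameter.

**Theorem 3.** *Let a network have $m$ arcs, a source and a sink, with real costs $w_e$ and integers $0\le h_e\le N$ on the arcs.*

*(a) If it is acyclic and all $h_e\ge1$, a source–sink path minimizing $\sum w_e/\sum h_e$ can be found in $m\,\omega(m,N)^{O(1)}$ operations.*

*(b) Let cycles be allowed, let $w\ge0$, and let the arcs have integer capacities. For an integer $k\ge1$ and real $H$, a cheapest fractional flow $\phi$ of value $k$ with $h\cdot\phi\le H$ can be found, or shown not to exist, in $km\,\omega(km,N)^{O(1)}$ operations.*

Part (b) includes the linear relaxations of the constrained shortest path problem and of the assignment problem with a budget. Without the budget, successive shortest paths take $O(km\log m)$ operations.

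*Earlier work.* Szwarc and Posner [3] solve the caterer problem in $O(n^2)$ operations. For networks with $n$ nodes and parameter coefficients 0 or 1, Karp and Orlin [4] and Young, Tarjan and Orlin [5] follow all the vertices, the latter in $O(mn+n^2\log n)$ operations.

The general tool for finding one optimal parameter is Megiddo's parametric search [6]. It squares the running time unless a parallel algorithm is available [7]. Cohen and Megiddo [8] and Norton, Plotkin and Tardos [9] extend it to fixed dimension, and Lemma 7 below is a version of their hyperplane test. No shallow parallel evaluation of all dynamic programs is to be expected. With 0 for true and negative numbers for false, they include monotone Boolean circuits, whose evaluation is P-complete.

The closest predecessor is Schieber [10], who finds a shortest $k$-link path in a Monge graph in $n\,2^{O(\sqrt{\log k\log\log n})}$ time for $k=\Omega(\log n)$. Chi and Lian [11] recently obtained $O(n\log n)$ for that problem, and we do not improve their bound. We take from Schieber the recursion on consecutive blocks. Our observation is that it needs no Monge property. The sum of the slopes of all intermediate results is monotone, a kind of quantity used in [4, 5] to count pivots, and one can bisect on it. To our knowledge, no subpolynomial overhead was previously known for general dynamic programs, even with one parameter.

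## 2. The recurrence when X is fixed

Write $y_j=z_1+\dots+z_j$, $R_j=r_1+\dots+r_j$ and $v_i=t_i-B_i\cdot X$. For fixed $X$, conditions (1) and (2) are consistent exactly when

$$v_i\le R_{b_i}-R_{a_i}\qquad\text{for all }i.\tag{5}$$

In terms of partial sums, the rule of [1] is $y_0=0$ and

$$y_j=\max\Big\{y_{j-1},\ R_j+\max_{i:\,a_i<j\le b_i}\big(y_{a_i}+v_i-R_{b_i}\big)\Big\},\tag{6}$$

where an empty maximum is ignored.

**Lemma 1** ([1]). *If (5) holds, then (6) defines a solution of (1) and (2), and every solution has partial sums at least as large.*

*Proof.* Let $y'$ be the partial sums of any solution. Then $y'_j\ge y'_{j-1}$, and for $a_i<j\le b_i$,
$$y'_j\ge y'_{b_i}-(R_{b_i}-R_j)\ge y'_{a_i}+v_i-R_{b_i}+R_j.$$
Hence $y'\ge y$ by induction.

Formula (6) gives $z_j\ge0$, and at $j=b_i$ it gives (2). Suppose that the maximum defining $y_j$ is attained by interval $i$. If $a_i<j-1$, the same interval shows that $y_{j-1}\ge y_j-r_j$. If $a_i=j-1$, that inequality follows from (5). Thus $z_j\le r_j$. ∎

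*Deduction of Theorem 2 from Theorem 1.* Write each set $\{a_i+1,\dots,b_i\}$ as a union of $O(\log n)$ dyadic intervals. For each dyadic interval $J$, form the maximum of $y_{a_i}+v_i-R_{b_i}$ over the $i$ that use $J$. This involves only $y_a$ with $a<\min J$, so it can be formed just before $y_{\min J}$. The inner maximum in (6) is then a maximum over the $O(\log n)$ dyadic intervals containing $j$. So (6) is a dynamic program with $O((m+n)\log n)$ lines and height $nN$, defined for every $X$.

Put $c_{n+1}=0$. By Lemma 1 we must minimize
$$f(X)=\lambda\cdot X+\sum_j(c_j-c_{j+1})\,y_j(X)$$
over the points of the box satisfying (5). Append lines computing
$$V(X)=\max\{0,\ \max_i(v_i-R_{b_i}+R_{a_i})\}.$$
Minimizing $V$ decides consistency. Suppose that the problem is consistent.

We use Hoffman's error bound [12] in the following form [13, Theorem 10.5]. Let a consistent system of inequalities in $d$ variables have an integer matrix with subdeterminants at most $\Delta$ in absolute value. Then a point violating no inequality by more than $\delta$ lies within $d\Delta\delta$ of a solution, in the maximum norm.

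Here we may take $\Delta=d!N^d$, and $f$ has Lipschitz constant $\Lambda=\|\lambda\|_1+c_1dnN$. Every minimizer of $f+(d\Delta\Lambda+1)V$ over the box therefore satisfies (5) and is optimal. Theorem 1 finds one, and (6) supplies $z$. ∎

## 3. The slopes put the possible states in order

In Sections 3–5 there is one parameter $X$, lying in an interval $I=[\alpha_0,\beta_0)$.

Consider a computation of $T$ stages, each of at most $\tau$ operations. It has access to $X$ only through tests "is $X\ge\theta$?", where $\theta$ is a number it has computed. Let $s_p(X)$ be the contents of memory after stage $p$. The initial state $s_0$ does not depend on $X$, and scratch registers are cleared after each stage.

Call the computation *ordered, with range $N$*, if every state holds an integer counter $\kappa_p(X)\in[0,N)$ such that, for every $p$,

$$\kappa_p\text{ is nondecreasing on }I,\quad\text{and}\quad\kappa_p(X)=\kappa_p(X')\ \Rightarrow\ s_p(X)=s_p(X').\tag{7}$$

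We store quantities that depend on $X$ as affine functions, and compare them just to the right of $X$. Two functions with equal slopes are compared by their constants. If the slopes differ and the functions cross at $\theta$, the one with the greater slope is the larger exactly when $X\ge\theta$. So each comparison needs at most one test, and a tie means that the functions are identical.

**Lemma 2.** *The evaluation of a dynamic program with $T$ lines and height $N$ is an ordered computation, with $\tau=O(1)$ and range $2TN+1$.*

*Proof.* Stage $p$ stores the affine function that agrees with $g_p$ just to the right of $X$. Put
$$\kappa_p(X)=\sum_{i\le p}\big(N+g_i'(X+)\big).$$
Every term is nondecreasing, by convexity. If $\kappa_p(X)=\kappa_p(X')$ with $X<X'$, every term is unchanged. Hence each $g_i$ with $i\le p$ is affine from $X$ to a point beyond $X'$, and the stored functions coincide. ∎

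## 4. The algorithm

An *oracle* on $J=[\alpha,\beta)$ is a predicate $\Pi$ that is true at $\alpha$ and, once false, remains false as its argument increases. A *bracket* for $\Pi$ in $J$ is a nonempty subinterval $[\alpha',\beta')$ such that $\Pi(\alpha')$ is true, and either $\beta'=\beta$ or $\Pi(\beta')$ is false. A bracket within a bracket is again a bracket.

**Theorem 4.** *Given an ordered computation with $T$ stages of cost $\tau$ and range $N$, and an oracle on $I$, one can find a bracket on which $s_T$ is constant, together with that state. This takes at most $\lceil\log N\rceil$ calls of the oracle and $O(T\tau^2\omega(T,N)^4)$ other operations.*

Informally, the point at which a short block of stages reaches a prescribed counter value can be found by running that block alone. Only $\lceil\log N\rceil$ such points need be submitted to the more expensive oracle of the enclosing block.

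*Proof.* With $L$ and $\omega$ as in (4), put $D=\lceil\sqrt{\log T/\log L}\,\rceil$ and $\nu=\lceil T^{1/D}\rceil$. Then

$$\nu\le\omega,\qquad L^D\le\omega,\qquad T\le\nu^D\le2^DT\le\omega T.\tag{8}$$

Add idle stages to bring their number to $\nu^D$. We log all changes to memory, so that undoing stages costs as much as running them.

We define two routines. Each receives stage numbers $p<q$ and an interval $J$ on which $s_p$ is constant. Each begins with $s_p$ in memory and restores it before returning.

- SETTLE$(p,q,J,\Pi)$ returns a bracket for $\Pi$ in $J$ on which $s_q$ is constant.
- CROSS$(p,q,J,k)$ returns the least $X\in J$ with $\kappa_q(X)\ge k$, or the right end of $J$ if there is none.

*The routine SETTLE.* Maintain a bracket $[\alpha,\beta)$ on which $k_-\le\kappa_q<k_+$, starting with $J$, $k_-=0$ and $k_+=N$. While $k_+-k_->1$, put $k=\lfloor(k_-+k_+)/2\rfloor$ and $\theta=\mathrm{CROSS}(p,q,[\alpha,\beta),k)$.

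- If $\theta=\alpha$, set $k_-=k$.
- If $\theta=\beta$, set $k_+=k$.
- Otherwise ask $\Pi(\theta)$. If it is true, set $\alpha=\theta$ and $k_-=k$. If it is false, set $\beta=\theta$ and $k_+=k$.

After at most $\lceil\log N\rceil$ rounds, $\kappa_q$ is constant on the bracket. By (7), so is $s_q$.

*The routine CROSS.* Run stages $p+1,\dots,q$ at the left end of $J$ and undo them. If the counter reached $k$, return that end.

Otherwise "$\kappa_q(\theta)<k$" is an oracle $\Pi_k$ on $J$. It suffices to find a bracket for $\Pi_k$ on which $s_q$ is constant. For then $\kappa_q<k$ throughout the bracket, and its right end is the required answer.

Suppose first that $q=p+1$. Run the stage, answering directly every test whose outcome is constant on the current bracket. On meeting a test with $\theta$ interior to the bracket, undo the stage, evaluate $\Pi_k(\theta)$, shrink the bracket accordingly, and start again. Each restart decides one more test, so the cost is $O(\tau^2)$.

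Suppose next that $q-p=\nu^j>1$. Divide the stages into $\nu$ equal blocks, $p=p_0<\dots<p_\nu=q$. For $i=1,\dots,\nu$, replace $J$ by SETTLE$(p_{i-1},p_i,J,\Pi_k)$. Then advance the memory to $s_{p_i}$ by running the block at the left end of the new $J$.

When this call of SETTLE asks for $\Pi_k(\theta)$, the memory holds $s_{p_{i-1}}(\theta)$, because $\theta$ lies in the current interval. We answer by running on to stage $q$ at $\theta$, reading the counter, and undoing the run. This costs $O(\nu^j\tau)$. The last $J$ is a bracket on which $s_q$ is constant. Both routines are therefore correct, by induction on $j$.

*The cost.* Let $C_j$ bound the cost of CROSS on $\nu^j$ stages. Then
$$C_0=O(\tau^2),\qquad C_j\le\nu L\big(C_{j-1}+O(\nu^j\tau)\big).$$
Dividing by $\nu^j$ and using $L\ge2$ gives $C_D=O\big(\nu^DL^D(\tau^2+\nu\tau)\big)$. By (8), this is $O(T\tau^2\omega^3)$. One call of SETTLE$(0,\nu^D,I,\Pi)$, followed by one run at the left end of its bracket, proves the theorem. ∎

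## 5. Paths and flows

*Proof of Theorem 3(a).* Discard the nodes lying on no source–sink path. The usual longest path recurrence for
$$G(X)=\max_\pi\big(Xh(\pi)-w(\pi)\big)$$
is a dynamic program with $O(m)$ lines and height $mN$. If $X^*$ is the least ratio, then $G(\theta)\le0$ exactly when $\theta\le X^*$.

Use this condition as the oracle on $[\min_e w_e/h_e,\ 1+\max_e w_e/h_e)$. The bracket supplied by Lemma 2 and Theorem 4 contains $X^*$. Tracing back through its state gives a path attaining $G(X^*)=0$. ∎

In Dijkstra's algorithm the order of the nodes changes with $X$, and the $j$-th smallest distance need not be concave. The sum of the $j$ smallest distances, however, is concave.

**Lemma 3.** *Let $m$ arcs have affine lengths that are nonnegative on $I$, with integer slopes at most $N$ in absolute value. The distances from a source can be found by an ordered computation with $O(m)$ stages, $\tau=O(\log m)$ and range $(mN)^{O(1)}$.*

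*Proof.* Replace each node by a path of arcs of length zero, with its entering arcs attached before its leaving arcs. We may then assume that all in-degrees and out-degrees are at most 2. Discard unreachable nodes.

Keep a balanced binary tree with one leaf for each arc. If the tail of the arc is labelled and its head is not, the leaf holds the label of the tail plus the length of the arc. Otherwise it is empty. Each inner node holds the least key below it, with ties going to the leftmost leaf.

The first stage labels the source. Each later stage takes the arc at the root and labels its head with its key. Every stage then updates at most four leaves and their ancestors. This is a run of Dijkstra's algorithm just to the right of $X$.

Let $F_j(X)$ be the sum of the $j$ smallest distances. It is the minimum, over sets of $j$ nodes, of a sum of concave functions, and so is concave. Just to the right of $X$ it equals the sum of the first $j$ labels. Thus
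$$\kappa^{(1)}_p(X)=-\sum_{j\le p}F_j'(X+)$$
is a nondecreasing integer function, which can be maintained at constant cost per stage.

Consider an interval on which $\kappa^{(1)}_p$ is constant. As in Lemma 2, each $F_j$ with $j\le p$ is one affine function there. So is the $j$-th label, $F_j-F_{j-1}$. The arc chosen at stage $j$ is the leftmost one whose key is identically this label. By induction on $j$, the chosen arcs, the labels and the leaves are the same throughout the interval.

On that interval, each nonempty node of the tree holds the minimum of a fixed set of affine functions. Let $\kappa^{(2)}_p$ be minus the sum of the slopes stored in the tree. It is nondecreasing on the interval, and equal values give equal trees, again as in Lemma 2. It can be maintained along with the tree.

Shift both counters into $[0,K)$, where $K=(mN)^{O(1)}$. Then $K\kappa^{(1)}_p+\kappa^{(2)}_p$ satisfies (7). ∎

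**Lemma 4.** *In the setting of Theorem 3(b), suppose that a flow of value $k$ exists. For $X\ge0$, a cheapest such flow for the costs $w+Xh$ can be found by an ordered computation with $O(km)$ stages, $\tau=O(\log m)$ and range $(kmN)^{O(1)}$.*

*Proof.* Use successive shortest paths [14, §9.7], one unit at a time. Round $j$, for $0\le j<k$, starts with a cheapest flow $\phi_j$ of value $j$. It finds the distances $\delta_j(v)$ in the reachable part of the residual network. The distances of the previous round, initially zero, serve as potentials that make the lengths nonnegative.

The round then augments along the path found by a fixed depth-first search among the arcs that are tight identically in $X$. Finally it erases its work space, retaining the flow and the distances. Thus $\phi_{j+1}$ is determined by $\phi_j$ and the affine labels $\delta_j$.

A node $v$ is reachable in round $j$ exactly when one can send $j$ units to the sink and one more to $v$. This condition does not involve $X$. The least cost of doing so is
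$$G_{j,v}(X)=(w+Xh)\cdot\phi_j+\delta_j(v).$$
As a minimum over a fixed set of flows, $G_{j,v}$ is concave. Its slopes are integers between 0 and $kmN$.

Let $\kappa^{(0)}$ be minus the sum of the right derivatives of all $G_{j,v}$ from completed rounds. It is nondecreasing. On an interval where it is constant, all these functions are affine. Hence so is each $\delta_j(v)=G_{j,v}-G_{j,\mathrm{source}}$. By induction, the state at the start of the current round is constant on that interval.

On such an interval the reduced lengths are fixed nonnegative affine functions, with integer slopes $O(mN)$, and Lemma 3 applies. Use $\kappa^{(0)}$, suitably shifted, as the leading digit of the counter, and the counter of Lemma 3 as the second digit.

The remaining work of a round makes no tests on $X$. Cut it into stages that leave the counter unchanged, and pad every round to the same length $O(m)$. In the last stage of the round, install the new $\kappa^{(0)}$ and clear the second digit. Then (7) holds at every stage. ∎

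*Proof of Theorem 3(b).* First check, by $k$ augmentations, that a flow of value $k$ exists. Let $\phi(X)$ be the flow computed in Lemma 4, and $F(X)$ its cost. The function $F$ is concave, with right derivative $h\cdot\phi(X)$. The flows $\phi(X)$ are integral and carry at most $k$ on each arc. Every breakpoint of $F$ is therefore less than $\beta_0=1+k\sum_e w_e$.

If $h\cdot\phi(0)\le H$, return $\phi(0)$. Otherwise apply Theorem 4 on $[0,\beta_0)$ with the oracle "$h\cdot\phi(\theta)>H$". Let the bracket be $[\alpha,\beta)$.

If $\beta=\beta_0$, then $\phi(\alpha)$ is optimal for all large $X$. It therefore minimizes $h\cdot\phi$, and the budget cannot be met.

If $\beta<\beta_0$, both $\phi(\alpha)$ and $\phi(\beta)$ are cheapest for the costs $w+\beta h$. Some convex combination $\phi^*$ of them has $h\cdot\phi^*=H$. Every flow $\phi$ within the budget satisfies
$$w\cdot\phi\ge F(\beta)-\beta H=w\cdot\phi^*,$$
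so $\phi^*$ is optimal. ∎

## 6. The position so far, and the search for a gradient

Theorem 1 is now within reach for $d=1$. If the left end of the interval is not a minimizer, use the oracle "$f'(\theta+)<0$". The function $f$ is affine on the bracket given by Theorem 4, and the right end of that bracket is a minimizer.

With several parameters the gradients have no linear order, so bisection on the counter must be replaced. We shall maximize a concave function of the gradient, using only comparisons of its values.

**Lemma 5.** *Fix $d$, and let $2\le K\le H$ be integers. Let $\psi$ be concave on $[-K,K]^d$. Suppose that the cube is cut into closed cells on which $\psi$ is affine, by hyperplanes whose coefficients and constant terms are integers at most $H$ in absolute value. Then a maximizer of $\psi$ can be found with $O(\log^dH)$ comparisons between its values and $\log^{O(1)}H$ other operations. All points used are rational, with numerators and denominators $H^{O(1)}$.*

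*Proof.* We use induction on $d$, the case $d=0$ being trivial. The function
$$\psi_1(s)=\max\{\psi(\sigma):\sigma_1=s\}$$
is concave and polygonal. Its breakpoints are first coordinates of vertices of cells. By Cramer's rule, they are fractions with denominators at most $\Delta=d!H^d$.

For a fraction $s$ with denominator at most $4\Delta^2$, the slice $\sigma_1=s$ satisfies the hypothesis in dimension $d-1$, with $H^{O(1)}$ in place of $H$. By induction we can find a maximizer on that slice. We can therefore compare values of $\psi_1$ at such fractions.

Bisection, comparing adjacent values, finds a best point $s_0$ of the grid with spacing $1/(4\Delta^2)$. If $s_0$ does not maximize $\psi_1$, all maximizers lie strictly between $s_0$ and an adjacent grid point. One of them is a breakpoint, and so has denominator at most $\Delta$.

Distinct fractions with such denominators differ by at least $1/\Delta^2$. There is thus at most one candidate, and it is a convergent of the continued fraction of $s_0$. Compare it with $s_0$. In all, $O(\log H)$ slices have been examined. ∎

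For the induction we prove slightly more than Theorem 1. The domain $P$ may be any polytope defined by a bounded number of inequalities, with integer coefficients at most $N$ in absolute value and real right sides. The routine MIN is to report that $P$ is empty, or to return the minimum of $f$ together with a point in the *relative interior* of the set of minimizers.

Call a selection *valid at $x$* if $\ell_p(x)=g_p(x)$ for every $p$. For a known $x$, one evaluation finds such a selection. The next lemma finds one at a hidden point.

**Lemma 6.** *Let $x^*\in P$ be accessible only through queries for the sign of $a\cdot x^*-\gamma$. For a program with $T$ lines and height $N$, a selection valid at $x^*$ can be found with $L^{O(1)}$ queries, $L^{O(1)}$ calls of MIN on that program, and $O(T)+L^{O(1)}$ other operations. Each vector $a$ is integral, with entries $(TN)^{O(1)}$.*

*Proof.* Put $\Phi=g_1+\dots+g_T$ and $K=TN$. The function $\Phi$ is the maximum of $\sum_p\ell_p$ over all selections. These affine functions have integer gradients in $[-K,K]^d$. Define
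$$\chi(\sigma)=\min_{x\in P}\big(\Phi(x)-\sigma\cdot x\big),\qquad \psi(\sigma)=\sigma\cdot x^*+\chi(\sigma).$$
Then $\psi$ is concave and $\psi(\sigma)\le\Phi(x^*)$. Equality holds exactly when $x^*$ attains the minimum defining $\chi(\sigma)$. This happens for the gradient of any selection valid at $x^*$. So the maximum of $\psi$ on $[-K,K]^d$ is $\Phi(x^*)$.

We check the hypothesis of Lemma 5. The minimum defining $\chi$ is always attained at a vertex of the subdivision of $P$ into regions where $\Phi$ is affine. Fix such a vertex $x$. By the optimality condition, the $\sigma$ for which $x$ is a minimizer form the sum of two sets:

- the convex hull of the gradients of $\sum_p\ell_p$, over the selections valid at $x$;
- the cone generated by the outer normals of the inequalities of $P$ that are tight at $x$.

On this polyhedron $\psi$ is affine. Its generators are integer vectors with entries at most $K$ in absolute value. When it has full dimension, its facets therefore have integer equations with coefficients $K^{O(1)}$. The polyhedra of full dimension cover $\mathbb R^d$, so Lemma 5 applies with $H=K^{O(1)}$.

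To compare $\psi(\sigma)$ with $\psi(\sigma')$, compute $\chi(\sigma)$ and $\chi(\sigma')$ by MIN. Then clear the denominators of $\sigma-\sigma'$ and ask for the sign of
$$(\sigma-\sigma')\cdot x^*+\chi(\sigma)-\chi(\sigma').$$
In this way we obtain a maximizer $\sigma$.

Let $Q$ be the set of minimizers of $\Phi-\sigma\cdot x$ on $P$. Then $x^*\in Q$, and $\Phi$ is affine on $Q$. MIN supplies a point $x^0$ in the relative interior of $Q$. Take a selection valid at $x^0$. The function $\Phi-\sum_p\ell_p$ is affine and nonnegative on $Q$, and vanishes at $x^0$. It therefore vanishes on all of $Q$. Since $\ell_p\le g_p$ for each $p$, the selection is valid at $x^*$. ∎

## 7. Passing from d − 1 parameters to d

For $d=0$, MIN is a single evaluation. Suppose that it has been constructed in dimension $d-1$.

In every dimension MIN will use the constant terms of the program and of $P$ only linearly. It adds quantities formed from them, multiplies these by numbers not involving them, and compares the results. It can therefore be run with constant terms that are affine in a symbol $\varepsilon$, deciding each comparison as for sufficiently small $\varepsilon>0$. This costs a constant factor and preserves the same linearity.

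Whether $P$ is empty is decided in $O(1)$ operations by listing its vertices. Assume that it is not. Let $Z$ be the set of minimizers of $f$ on $P$, and $Z^\circ$ its relative interior.

**Lemma 7.** *Let $a\ne0$ be integral. With three calls of MIN in dimension $d-1$, on programs with $T$ lines and height $2N\|a\|_\infty$, we can either find a point of $Z^\circ$, or find an open side of the hyperplane $a\cdot x=\gamma$ containing all of $Z^\circ$.*

*Proof.* Choose $i$ with $a_i\ne0$. With $e_j$ the unit vectors, the hyperplane $a\cdot x=\gamma+s$ is parametrized by
$$x=\frac{\gamma+s}{a_i}\,e_i+\sum_{j\ne i}u_j(a_ie_j-a_je_i).$$
Substitution gives a problem in $u$ of the stated height. Let $\varphi(s)$ be the minimum of $f$ on this slice of $P$, or $+\infty$ if the slice is empty. The function $\varphi$ is convex. Its set of minimizers is $a\cdot Z-\gamma$, with relative interior $a\cdot Z^\circ-\gamma$.

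If $\varphi(0)=+\infty$, any vertex of $P$ shows the side. Otherwise compute $\varphi(\varepsilon)$ and $\varphi(-\varepsilon)$. By convexity, one of the following holds.

- $\varphi(\varepsilon)\le\varphi(0)<\varphi(-\varepsilon)$. Then $a\cdot x>\gamma$ on $Z^\circ$.
- $\varphi(-\varepsilon)\le\varphi(0)<\varphi(\varepsilon)$. Then $a\cdot x<\gamma$ on $Z^\circ$.
- Both values equal $\varphi(0)$, or both exceed it. Then the hyperplane meets $Z^\circ$.

In the last case the relative interior of the intersection of $Z$ with the hyperplane lies in $Z^\circ$. The call at $s=0$ has therefore returned a point of $Z^\circ$. ∎

*Proof of Theorem 1.* Choose $\nu$ and $D$ as in Section 4, once and for all, and pad the program to $\nu^D$ lines. We describe MIN on a program of $\nu^j$ lines.

Regard an arbitrary $x^*\in Z^\circ$ as hidden, and answer queries about it by Lemma 7. If that lemma ever produces a point of $Z^\circ$, this call of MIN is finished. Suppose that it never does.

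If $j=0$, at most one query gives a selection valid at $x^*$. If $j>0$, divide the program into $\nu$ consecutive blocks and treat them in order. In the current block, replace each reference to an earlier block by the affine function already selected for that line. The result is a program of $\nu^{j-1}$ lines and unchanged height, whose lines have the correct values at $x^*$. Apply Lemma 6 to it, calling MIN recursively on this shorter program. After the last block we have a selection valid at $x^*$.

Every answer was a strict inequality holding throughout $Z^\circ$. Let $S_0$ be the set of points of $P$ satisfying all the answers. The run would have been the same for any hidden point of $S_0$, so the selection is valid on $S_0$. By continuity it is valid on the closure $S$.

Since $S_0$ is nonempty, $S$ is the polytope obtained by making the answers weak inequalities. It contains $Z$, and $f$ is a known affine function on it. Hence $Z$ is the optimal face of $S$. List the vertices of $S$ by trying every $d$ of its inequalities. The average of the optimal vertices lies in $Z^\circ$, and we return it with its value.

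It remains to count operations. Heights increase only when the dimension drops, which happens at most $d$ times along any chain of calls. So all heights are $(TN)^{O(1)}$. For a constant $\rho$, each call makes at most $\nu L^\rho$ queries and at most $\nu L^\rho$ calls on blocks.

Let $W_d(j)$ bound the cost on $\nu^j$ lines, and put $W_d(-1)=0$. Then $W_0(j)=O(\nu^j)$, and
$$W_d(j)\le\nu L^\rho\big(W_d(j-1)+O(W_{d-1}(j))\big)+O\big(\nu^j+(\nu L^\rho)^{d+1}\big).$$
Assume inductively that $W_{d-1}(j)\le\nu^j\omega^{O(1)}$. Division by $\nu^j$ gives
$$\frac{W_d(j)}{\nu^j}\le L^\rho\,\frac{W_d(j-1)}{\nu^{j-1}}+\omega^{O(1)}.$$
Since $L^D\le\omega$, it follows that $W_d(j)\le\nu^j\omega^{O(1)}$ for all $j\le D$. By (8), $W_d(D)\le T\omega^{O(1)}$. ∎

We conclude with two remarks.

*Lengths of numbers.* For rational data, all numbers keep polynomial length. In the one-parameter applications each test point is an integer combination of the data divided by an integer. In MIN, while the dimension is unchanged, each constant passed to a block is a sum of at most $2^T$ constants of the program with which that dimension began. Each minimum is attained at a point fixed by $d$ equations formed from such constants or from $P$, with integer coefficients $(TN)^{O(1)}$. These minimum values enter new program constants only when the dimension drops. Thus, for polynomially bounded $N$, the algorithms of Theorems 1, 2 and 3(a) are strongly polynomial. So is that of Theorem 3(b) when $k$ is also polynomially bounded.

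*What remains open.* The method finds one optimal parameter; it does not list the whole polygonal curve, as [1] does. We do not know whether the factor $\omega^{O(1)}$ can be made polylogarithmic, or whether arbitrary real coefficients of the parameters can be allowed.

## BIBLIOGRAPHY

[1] J. W. Gaddum, A. J. Hoffman and D. Sokolowsky, On the solution of the caterer problem, National Bureau of Standards Report 2971 (1953).

[2] W. Jacobs, The caterer problem, Naval Res. Logist. Quart. 1 (1954).

[3] W. Szwarc and M. E. Posner, The caterer problem, Oper. Res. 33 (1985).

[4] R. M. Karp and J. B. Orlin, Parametric shortest path algorithms with an application to cyclic staffing, Discrete Appl. Math. 3 (1981).

[5] N. E. Young, R. E. Tarjan and J. B. Orlin, Faster parametric shortest path and minimum-balance algorithms, Networks 21 (1991).

[6] N. Megiddo, Combinatorial optimization with rational objective functions, Math. Oper. Res. 4 (1979).

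[7] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, J. ACM 30 (1983).

[8] E. Cohen and N. Megiddo, Maximizing concave functions in fixed dimension, in *Complexity in Numerical Optimization*, World Scientific (1993).

[9] C. H. Norton, S. A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, J. Algorithms 13 (1992).

[10] B. Schieber, Computing a minimum weight k-link path in graphs with the concave Monge property, J. Algorithms 29 (1998).

[11] S. Chi and J. Lian, A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs, arXiv:2611.37194 (2026).

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[14] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*, Prentice Hall (1993).
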